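# Sharp Limits of Samplewise Information Bounds for Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Liu (2024) introduced transductive supersamples and bounded the mean of the transductive generalization gap by the information that the hypothesis carries about one selector at a time. Their bound on the squared gap needs all selectors jointly. We determine, up to universal constants, how large the expected squared gap can be when only the samplewise information $\iota$ is controlled. The answer depends on the arithmetic of the training size $m$ and the test size $u$. If $u=m$, no nontrivial bound exists, although one is known in inductive learning. If $u=km$ for a fixed integer $k\ge2$, the optimal bound is $1/m+\iota+\min\{\sqrt\iota,(\iota/m)^{1/4}\}$. If $u/m>1$ is a fixed non-integer, it is $1/m+\iota$. We also prove that for $u=km$ with $k\ge2$, the joint information about any $j$ selectors is at most $(Ck)^j\iota$, and that a factor $(k+1)^{j-1}$ is necessary. We apply the results to semi-supervised learning and to black-box bounds.

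## 1. Introduction

A learning algorithm is useful when its error on the training data predicts its error elsewhere. Information theory bounds the difference between these errors by what the output reveals about the training data (Russo and Zou, 2016; Xu and Raginsky, 2017). In the conditional mutual information (CMI) framework of Steinke and Zakynthinou (2020), each training point is hidden in a block of candidates, and a selector records its position. Many of the tightest bounds in this framework are *samplewise*: they measure information about each selector separately.

In transductive learning, the algorithm also sees the features of the test points (Vapnik, 1998). Node classification is a typical case, since the whole graph is visible and only the set of revealed labels is random. Tang and Liu (2024) brought CMI to this setting by partitioning a fixed population into random blocks with one training point and $k$ test points each. They obtained samplewise bounds on the mean of the generalization gap, and a bound on its second moment in terms of the joint CMI. They left open both lower bounds and the case where the test size is not a multiple of the training size.

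A small mean says little about the one split used in an experiment, because positive and negative gaps can cancel. It is therefore natural to ask whether the second-moment bound can also be made samplewise. In inductive learning such a bound exists (Harutyunyan et al., 2022), and transductive supersamples were designed to carry inductive results over.

We show that this result does not carry over, and we find what replaces it. Our contributions are the following.

- We construct algorithms with small samplewise CMI and a large gap, and prove matching upper bounds. The constants do not depend on the training size, the test size or the information level.
- We show that blocks of size two permit no bound at all. Larger blocks of a fixed common size give a single-draw bound whose remainder has the optimal order $m^{-1/6}$. Mixing two block sizes in fixed proportions restores the order $m^{-1/2}$.
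- We prove that, for blocks of a common size at least three, samplewise CMI controls joint CMI with no additive error. For pairs, we characterize the algorithms whose samplewise CMI vanishes.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

### 2.1 Samplewise Information-Theoretic Bounds

Bu et al. (2020) introduced samplewise bounds. Haghifam et al. (2020) developed their CMI version and considered blocks with more than two points. Harutyunyan et al. (2021), Hellström and Durisi (2022), and Wang and Mao (2023) replaced the hypothesis by predictions, losses and loss differences. Lu et al. (2026) unified several block constructions and remarked that blocks may have different sizes.

The closest work is that of Harutyunyan et al. (2022), in the inductive setting. They showed that several samplewise measures cannot control the squared gap, while samplewise CMI given the *whole* supersample can. We study this last measure, the largest of those they consider, so our lower bounds also apply to the smaller ones. Frey et al. (2026) give a related impossibility result for block-sample PAC-Bayesian bounds.

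### 2.2 Generalization Theory of Transductive Learning

Transductive bounds have been derived from Rademacher complexity (El-Yaniv and Pechyony, 2007), PAC-Bayesian theory (Catoni, 2007; Bégin et al., 2014) and information theory (Tang and Liu, 2024). To our knowledge, no earlier result bounds the size of the transductive gap by samplewise information, or shows that this is impossible.

### 2.3 Inference from Unordered Observations

Our proofs ask what can be learned from blocks whose members are not marked as training or test points. Inference from unordered pairs goes back to Hinkley (1973). Its Fisher information degenerates, which leads to slow rates (Chen et al., 2019), and rates of order $m^{-1/6}$ are known in models with singular information (Rotnitzky et al., 2000). The same mechanism produces our exponents, although we use no theorem from these works.

## 3. Preliminaries

### 3.1 Notations

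Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $I^z(X;Y)$ for mutual information given $Z=z$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letters $c$ and $C$ denote positive universal constants, and $A\lesssim B$ means $A\le CB$.

### 3.2 Random Splitting Setting

Fix labeled points $s_1,\dots,s_n$, where $n=m+u$, and let $S$ be a uniformly random $m$-subset of $[n]$. An algorithm receives all features and the labels indexed by $S$. We model it by a Markov kernel $P_{W|S}$, so it may be randomized but receives the training indices as a set. For a loss $\ell$ with values in $[0,1]$, define

$$R_{\rm train}=\frac1m\sum_{j\in S}\ell(W,s_j),\qquad R_{\rm test}=\frac1u\sum_{j\notin S}\ell(W,s_j),\qquad \mathcal E=R_{\rm test}-R_{\rm train}.$$

The total error is $R(W)=\frac1n\sum_j\ell(W,s_j)$. We assume $u\ge m$. The case $u<m$ follows by exchanging $S$ with its complement in everything below.

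### 3.3 Transductive Supersamples

Let $k\ge1$ be the integer nearest to $u/m$, with ties rounded down. Put

$$r=|u-km|\le m/2,\qquad b=k+1.$$

Set $k_i=k$ for $i\le m-r$ and $k_i=k+\operatorname{sign}(u-km)$ for $i>m-r$. We call these indices *ordinary* and *exceptional*, respectively. Then $k_i\ge1$ and $\sum_ik_i=u$.

**Definition 1.** The supersample $\widetilde Z=(\widetilde Z_1,\dots,\widetilde Z_m)$ is a uniformly random ordered partition of $[n]$ into blocks of sizes $b_i=k_i+1$, each listed in increasing order. The selectors $U_i\sim{\rm Unif}\{0,\dots,k_i\}$ are independent of each other and of $\widetilde Z$. We set $S=\{\widetilde Z_{i,U_i}:i\in[m]\}$ and draw $W$ from $P_{W|S}$. The *samplewise CMI* is

$$\iota=\frac1m\sum_{i=1}^m I(W;U_i\mid\widetilde Z).$$

For example, if $m=2$ and $u=3$, the blocks $((2,5),(1,3,4))$ and selectors $(1,0)$ give $S=\{1,5\}$.

By symmetry, $S$ is uniform. Given $(W,S)$, the blocks are formed by dealing out the training points and the test points independently and uniformly. We write $F_i$ and $L_i$ for the vectors of predictions and losses on block $i$.

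For $r=0$, this is the $k$-transductive supersample of Tang and Liu. Their selectors also order the test points within each block. That order is independent of everything else here, so it changes none of the information terms.

## 4. Main Results

### 4.1 Lower Bounds for Samplewise Conditional Mutual Information

We first restate the two results that frame the question.

**Theorem 2** (Tang and Liu, 2024, Section 4.2). *If $u=km$, then*

$$|\mathbb E\mathcal E|\le\frac1m\sum_{i=1}^m\mathbb E\sqrt{2I^{\widetilde Z}(L_i;U_i)},\qquad \mathbb E\mathcal E^2\le\frac4m\big(I(W;U\mid\widetilde Z)+\log3\big).$$

**Theorem 3** (Harutyunyan et al., 2022, Appendix). *Suppose that the supersample consists of $m$ pairs of i.i.d. examples, and that the algorithm sees only the selected example of each pair. Then the expected squared difference between population risk and training error is at most*

$$\frac5{2m}+\frac2m\sum_{i=1}^m\mathbb E\sqrt{2I^{\widetilde Z}(W;U_i)}.$$

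The first bound of Theorem 2 is at most $\sqrt{2\iota}$. Independence of the selectors gives $m\iota\le I(W;U\mid\widetilde Z)$, so the natural strengthening of the second bound is $\mathbb E\mathcal E^2\lesssim\iota+1/m$. Theorem 3 suggests that at least $\sqrt\iota+1/m$ should be attainable.

Both fail when $u=m$. Let all labels be zero, and let the algorithm toss a coin and output the indicator of either $S$ or its complement. Under the zero-one loss, $|\mathcal E|=1$. Flipping every selector leaves the conditional law of $W$ unchanged, so $\iota=0$.

For other sizes this symmetry is no longer exact, but an approximate version survives. For $t\ge0$, define

$$\gamma_{m,u}(t)=\frac1m+t+\min\Bigg\{1,\ \ \underbrace{\sqrt{\frac{k^3t}{r}}}_{\text{if }r\ge1},\ \ \underbrace{\sqrt{kt},\ \ \Big(\frac{k^3t}{m}\Big)^{1/4}}_{\text{if }k\ge2}\Bigg\},$$

where a term is omitted when its condition fails. This function is concave and nondecreasing.

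**Theorem 4.** *For all $u\ge m\ge1$ and $t\in[0,1]$, there are a binary classification problem with the zero-one loss and an algorithm such that $\iota\le t$ and*

$$\mathbb P\Big(\mathcal E\ge c\sqrt{\gamma_{m,u}(t)}\Big)\ge c.$$

The algorithm draws a hidden sign and uses it to tilt the training and test losses in opposite directions. The tilts cancel in the mean of every ordinary block. An observer who cannot recover the sign learns little about any one selector.

### 4.2 Matching Upper Bounds

No algorithm is worse than this construction by more than a constant factor.

**Theorem 5.** *For all $u\ge m\ge1$, every loss with values in $[0,1]$ and every algorithm,*

$$\mathbb E\mathcal E^2\le C\,\gamma_{m,u}(\iota).$$

Thus the supremum of $\mathbb E\mathcal E^2$ subject to $\iota\le t\le1$ has order $\gamma_{m,u}(t)$. Some special cases are listed below.

| Test size | Optimal bound on $\mathbb E\mathcal E^2$, up to constants |
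|---|---|
| $u=m$ | $1$ |
| $u=m+1$ | $1/m+\sqrt\iota$ |
| $u=3m/2$ | $1/m+\iota$ |
| $u=2m$ | $1/m+\iota+\min\{\sqrt\iota,(\iota/m)^{1/4}\}$ |

One extra test point turns an impossible bound into a possible one. On the other hand, enlarging the test set from $3m/2$ to $2m$ makes the optimal bound worse. Among fixed ratios $u/m\ge1$, the bound $\iota+1/m$ fails exactly at the integers, which are the ratios that Theorem 2 covers.

The three nontrivial terms in the minimum correspond to three ways of detecting the sign of the gap from unmarked blocks:

1. Blocks of different sizes have mean losses that differ by order $\mathcal E/k^2$.
2. When $k\ge2$, the total loss of a block is correlated with that block's own gap.
3. When $k\ge2$, the third moment of the block totals contains a term proportional to $\mathcal E^3$.

The third signal overtakes the sampling noise when $|\mathcal E|$ has order $m^{-1/6}$. This gives the following bounds.

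**Corollary 6.** *Let $u=km$ with $k\ge2$. Then $\mathbb E\mathcal E^2\lesssim\iota+km^{-1/3}$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$|\mathcal E|\le2\sqrt{\frac\iota\delta}+Ck\Big(\frac{\log(4/\delta)}m\Big)^{1/6}.$$

*For fixed $k$ and sufficiently small fixed $\delta$, the remainders cannot be replaced by $o(m^{-1/3})$ and $o(m^{-1/6})$, even if the information terms are multiplied by arbitrary constants.*

### 4.3 From One Selector to Several

Information about each of several variables usually gives no control of their joint information, as a parity shows. A transductive algorithm, however, does not see the blocks. To hide each selector, it must do so for all partitions at once, and this is impossible once blocks have three points.

**Theorem 7.** *Let $u=km$.*

*(i) If $k=1$, then $\iota=0$ if and only if $P_{W|S=A}=P_{W|S=[n]\setminus A}$ for every $m$-set $A$.*

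*(ii) If $k\ge2$, then every algorithm satisfies, for all $j\in[m]$,*

$$I(W;U_1,\dots,U_j\mid\widetilde Z)\le\big(322(k+1)\big)^j\,\iota.$$

*Moreover, $\iota=0$ if and only if $W$ is independent of $S$.*

*(iii) For all $k\ge2$ and $2\le j\le m$, some algorithm satisfies*

$$I(W;U_1,\dots,U_j\mid\widetilde Z)>(k+1)^{j-1}\iota.$$

The constant in (ii) does not depend on $m$. Hence, for fixed $k\ge2$ and fixed subset size, the subset information terms of Haghifam et al. (2020), applied to transductive supersamples, are within a constant factor of the samplewise term. For $k=1$ no such comparison holds: the example in Section 4.1 has $\iota=0$ and joint information $(j-1)\log2$.

## 5. Applications

### 5.1 Semi-supervised Learning

In the random sampling setting, the population $\mathbf s=(s_1,\dots,s_n)$ is random and exchangeable. Consider algorithms that ignore the order within the labeled data and within the unlabeled data. Splitting $\mathbf s$ by an independent pair $(\widetilde Z,U)$, as Tang and Liu do, leaves the law of the gap unchanged.

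**Proposition 8.** *In this setting, Theorems 4 and 5 hold with $\iota=\frac1m\sum_iI(W;U_i\mid\widetilde Z,\mathbf s)$. The lower bound holds with i.i.d. data.*

The failure of Theorem 3 for the transductive gap is therefore not caused by dependence among the data. Access to the test features suffices.

### 5.2 Black-box Bounds

The bounds evaluated numerically by Tang and Liu use only the predictions or losses on one block. These cannot control the squared gap for any block size. When $k\ge2$, one additional scalar is enough.

**Proposition 9.** *Consider the zero-one loss.*

*(i) For all $u\ge m$, some algorithm has $I(F_i;U_i\mid\widetilde Z)=0$ for every $i$, and $\mathbb E\mathcal E^2\ge1/4$.*

*(ii) If $u=km$ with $k\ge2$, then every algorithm satisfies*

$$\mathbb E\mathcal E^2\le\frac3{4m}+\frac3m\sum_{i=1}^m\sqrt{\frac{k+5}2\,I\big(L_i,R(W);U_i\mid\widetilde Z\big)}.$$

Part (i) adapts an idea of Harutyunyan et al. (2022), which is to give all training points a common random loss.

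## 6. Conclusion

We have determined how well samplewise CMI controls the size of the transductive generalization gap. The answer is governed by how much unmarked blocks reveal about the sign of the gap. The extremal algorithms are artificial, since they sometimes fit the training set worse than the test set. Our results show that any sharper samplewise guarantee needs an assumption that excludes them. We have not optimized the universal constants.

## Appendix A. Lemmas

Throughout, $\mathbb E'$, ${\rm Var}'$ and ${\rm Cov}'$ are conditional on $(W,S)$. Put $x=R_{\rm train}$, $y=R_{\rm test}$, $q=R(W)$ and $I_i=I(W;U_i\mid\widetilde Z)$. In block $i$, let $X_i$ be the loss of the training point and $Y_i$ the total loss of the test points. For nonempty $J\subseteq[m]$, define

$$D_i=\frac{Y_i}{k_i}-X_i,\qquad G_J=\frac1{|J|}\sum_{i\in J}D_i.$$

Then $\mathbb E'D_i=\mathbb E'G_J=\mathcal E$. If $r=0$, we also have

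$$G_{[m]}=\mathcal E,\qquad x=q-k\mathcal E/b,\qquad y=q+\mathcal E/b.\tag{1}$$

**Lemma 10** (standard facts). *Let $Y$ be the sum of $h$ entries drawn without replacement from a list of $N$ numbers in $[0,1]$.*

*(i) (Hoeffding, 1963.) We have $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2h/8}$ for all real $\lambda$. Hence ${\rm Var}\,Y\le h/4$ and $\|Y-\mathbb EY\|_p\lesssim\sqrt{ph}$ for $p\ge1$.*

*(ii) For a binary list with mean $y$, the second central moment of $Y$ (for $N\ge2$) and the third (for $N\ge3$) are*

$$hy(1-y)\frac{N-h}{N-1}\qquad\text{and}\qquad hy(1-y)(1-2y)\frac{(N-h)(N-2h)}{(N-1)(N-2)}.$$

*(iii) (Joag-Dev and Proschan, 1983.) A uniformly permuted list is negatively associated. This property is preserved by joining independent families and by taking nondecreasing functions of disjoint subfamilies. If $(V_i)$ is negatively associated and $\phi$ is monotone, then distinct $\phi(V_i)$ have nonpositive covariance, and $\mathbb E\prod_ie^{\lambda\phi(V_i)}\le\prod_i\mathbb Ee^{\lambda\phi(V_i)}$ for all real $\lambda$.*

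The next lemma is the usual change-of-measure step, with a multiplier.

**Lemma 11.** *Let $O$ be a function of $(W,\widetilde Z)$ that determines $L_i$, and let $A$ be a bounded function of $O$. Then*

$$|\mathbb E[AD_i]|\le\sqrt{2I(O;U_i)\,\mathbb EA^2}.$$

*Consequently, every bounded function $A$ of $(W,\widetilde Z)$ satisfies*

$$|\mathbb E[AG_J]|\le\sqrt{2(m/|J|)\,\iota\,\mathbb EA^2}.$$

**Proof.** Given $O$, the variable $D_i$ is a function of $U_i$ with values in $[-1,1]$. Its mean is zero under the uniform law. Pinsker's inequality gives

$$\mathbb E[D_i\mid O]^2\le2\,{\rm D_{KL}}(P_{U_i|O}\,\|\,P_{U_i}).$$

The first claim follows from the Cauchy–Schwarz inequality. For the second, take $O=(W,\widetilde Z)$, so that $I(O;U_i)=I_i$. Then average over $J$ and use concavity of the square root. ∎

**Lemma 12.** *Let $J$ consist of ordinary indices, and condition on $(\widetilde Z_i)_{i\notin J}$. The remaining blocks and their selectors form an instance of Definition 1 with $|J|$ training points and $k|J|$ test points. Its gap is $G_J$, and its samplewise CMI has expectation $\frac1{|J|}\sum_{i\in J}I_i$.*

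**Proof.** The remaining blocks form a uniform ordered partition of the remaining points. The selectors outside $J$ are independent of these blocks and their selectors, so they can be treated as internal randomness of the algorithm. Then $W$ depends on the smaller instance only through its training set. The last two claims follow from the definitions. ∎

**Lemma 13.** *Let $u=km$ with $k,m\ge2$, and let the losses be binary. Put $V_i=X_i+Y_i-bq$ and*

$$h(v)=v^3-3(1-2q)v^2+2bq(1-q)(1-2q),\qquad T=-\frac{b^2}{2k(k-1)}\cdot\frac1m\sum_{i=1}^mh(V_i).$$

*Then $T$ is a function of $(W,\widetilde Z)$, and for $p\ge1$,*

$$|\mathbb E'T-\mathcal E^3|\lesssim\frac km,\qquad{\rm Var}'\,T\lesssim\frac{k^3}m,\qquad\|T-\mathbb E'T\|_p\lesssim k^3\sqrt{\frac pm}.$$

**Proof.** The block totals and $q$ are determined by $(W,\widetilde Z)$. Given $(W,S)$, the variables $X_i$ and $Y_i$ are independent and $\mathbb E'V_i=0$. Hence their second and third central moments add to those of $V_i$.

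The two fractions in Lemma 10(ii), for $k$ draws from $km$ entries, lie in $[1-3/m,1]$. Therefore

$$\mathbb E'h(V_i)=H(x)+kH(y)+O(k/m),$$

where

$$H(z)=z(1-z)(1-2z)-3(1-2q)z(1-z)+2q(1-q)(1-2q).$$

Expanding gives $H(q+v)=2v^3-2\big(q(1-q)+(1-2q)^2\big)v$. By (1), the linear terms cancel, and

$$H(x)+kH(y)=\frac{2(k-k^3)}{b^3}\mathcal E^3=-\frac{2k(k-1)}{b^2}\mathcal E^3.$$

Since $b^2/(2k(k-1))\le9/4$, the first bound follows.

Up to an additive constant, $h$ is a linear combination of the monotone functions $v^3$, $\max(v,0)^2$ and $\min(v,0)^2$, with coefficients of absolute value at most $3$. Given $(W,S)$, the $V_i$ are negatively associated. For each of these three functions $\phi$, Lemma 10 gives

$${\rm Var}'\Big(\frac1m\sum_i\phi(V_i)\Big)\le\frac{\mathbb E'\phi(V_1)^2}m\lesssim\frac{k^3}m.$$

This proves the second bound. Finally, $|\phi(V_i)|\le b^3$. Lemma 10(iii) and Hoeffding's lemma show that each of the three centered averages is sub-Gaussian with variance proxy $O(k^6/m)$. This proves the third bound. ∎

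## Appendix B. Proof of Theorem 4

**Step 1: the algorithm.** Take distinct features and let every label be zero. A hypothesis is a vector $W\in\{0,1\}^n$ of predictions, and it equals its own loss vector.

Fix $a\in[0,1/2]$. The algorithm draws a uniform sign $\xi$. Given $(S,\xi)$, it draws the signs $2W_j-1$ independently, with mean $-\xi a$ for $j\in S$ and mean $\xi a/k$ for $j\notin S$.

Given $(S,\xi)$, the gap is a sum of independent terms. Its mean is $\xi a(1+1/k)/2$, its variance is at least $3/(16m)$, and its fourth central moment is $O(m^{-2})$. Hence

$$\mathbb E\mathcal E^2\gtrsim a^2+1/m,\qquad\mathbb E\mathcal E^4\lesssim(a^2+1/m)^2.$$

The law of $\mathcal E$ is symmetric. The Paley–Zygmund inequality, applied to $\mathcal E^2$, therefore gives

$$\mathbb P\big(\mathcal E\ge c\sqrt{a^2+1/m}\big)\ge c.\tag{2}$$

**Step 2: information about one selector.** Let $\sigma_i\in\{\pm1\}^{b_i}$ list the signs in block $i$. The law of $(\sigma_i,U_i)_{i\in[m]}$ does not depend on $\widetilde Z$, and the blocks are independent given $\xi$. In this appendix, densities and norms refer to the uniform probability measure on the cube.

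Given $\xi$ and $U_i=l$, the density of $\sigma_i$ is

$$\prod_{h=0}^{k_i}(1+\xi\mu_h\sigma_{i,h})=\varphi_l+\xi\psi_l.$$

Here $\mu_l=-a$ and $\mu_h=a/k$ for $h\ne l$, while $\varphi_l$ and $\psi_l$ collect the monomials of even and odd degree. Since $k_i\le2k$,

$$\sum_h|\mu_h|\le3a,\qquad\sum_h\mu_h^2\le3a^2\le\frac34,\qquad\sum_{h\ne l}\mu_h^2\le\frac{2a^2}k.$$

Every pair of coordinates contains one different from $l$. Parseval's identity therefore gives

$$\|\psi_l\|_2^2\le\prod_h(1+\mu_h^2)-1\lesssim a^2,\qquad\|\varphi_l-1\|_2^2\le\Big(\sum_{h<h'}\mu_h^2\mu_{h'}^2\Big)\prod_h(1+\mu_h^2)\lesssim\frac{a^4}k.$$

Let $\sigma_{-i}$ denote the other blocks, and put $\rho_i=\mathbb E[\xi\mid\sigma_{-i}]$. The pair $(\xi,\sigma_{-i})$ is independent of $U_i$. Thus $I_i=I(\sigma_i;U_i\mid\sigma_{-i})$, and the density of $\sigma_i$ given $\sigma_{-i}$ and $U_i=l$ is $\varphi_l+\rho_i\psi_l$.

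Mutual information is at most the average $\chi^2$-divergence from any reference law that does not depend on $l$. The uniform reference gives

$$I_i\lesssim a^4/k+a^2\,\mathbb E\rho_i^2.\tag{3}$$

If $k=k_i=1$, then $\varphi_0=\varphi_1=1-a^2\sigma_{i,0}\sigma_{i,1}\ge3/4$. Taking this density as the reference gives the stronger bound

$$I_i\lesssim a^2\,\mathbb E\rho_i^2.\tag{4}$$

**Step 3: information about the sign.** Let $p_\pm$ be the densities of $\sigma_{-i}$ given $\xi=\pm1$. Then

$$\mathbb E\rho_i^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2.$$

The squared Hellinger distance on the right is subadditive over independent blocks. Block $j$ has densities $\bar\varphi\pm\bar\psi$, where the bars denote averages over $l$. By the AM–GM inequality,

$$\varphi_l\ge\prod_h(1-\mu_h^2)^{1/2}\ge\frac12.$$

Hence block $j$ contributes at most $2\int\bar\psi^2/\bar\varphi\le4\|\bar\psi\|_2^2$.

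Let $e_d$ be the elementary symmetric polynomial of degree $d$. Averaging over $l$ symmetrizes the coefficients, so

$$\|\bar\psi\|_2^2=\sum_{d\le b_j,\ d\text{ odd}}\frac{e_d(\mu)^2}{\binom{b_j}d}.$$

The term $d=1$ vanishes for an ordinary block. For an exceptional block it is at most $a^2/k^3$, since $b_j\ge k$.

For $d\ge3$, use $|e_d(\mu)|\le(3a)^d/d!$ and $\binom{b_j}d\ge(b_j/d)^d\ge(k/d)^3$. These terms sum to $O(a^6/k^3)$, and they are absent when $b_j=2$. If $k=1$, only the $r$ exceptional blocks have size three. In all cases,

$$\mathbb E\rho_i^2\lesssim\frac{ra^2+\mathbf 1\{k\ge2\}\,ma^6}{k^3}.\tag{5}$$

**Step 4: choice of $a$.** Since $|\rho_i|\le1$, (3) gives $\iota\lesssim a^2$. Combining (3), (4) and (5) also gives

$$\iota\lesssim\frac{ra^4}{k^3}+\mathbf 1\{k\ge2\}\Big(\frac{a^4}k+\frac{ma^8}{k^3}\Big).\tag{6}$$

For $k=1$ we used (4) on the ordinary blocks. The first term of (3) then contributes only $ra^4/m$ to the average.

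Let $M$ be the minimum in the definition of $\gamma_{m,u}(t)$. Set $a^2=c_0\max\{t,M\}$ with $c_0\le1/4$. If $t\ge M$, then $\iota\lesssim c_0t$. If $t<M$, each term in (6) is at most $c_0^2t$. A small universal $c_0$ therefore ensures $\iota\le t$. Since $a^2+1/m\gtrsim\gamma_{m,u}(t)$, the theorem follows from (2). ∎

## Appendix C. Proof of Theorem 5

Write $g=\mathbb E\mathcal E^2\le1$. It suffices to prove the bound for each nontrivial term in the minimum.

We may assume that the losses are binary. To see this, append independent variables $\eta_j\sim{\rm Unif}[0,1]$ to $W$, and use the losses $\mathbf 1\{\eta_j\le\ell(W,s_j)\}$. This leaves $\iota$ unchanged. The new gap has conditional mean $\mathcal E$, so its second moment is at least $g$.

**Step 1: the case $r\ge1$.** Let $k'$ be the exceptional value of $k_i$, and put $b'=k'+1$. Then $|b'-b|=1$ and $k/2\le k'\le2k$. Let $M_0$ and $M_1$ be the mean losses over all points in the ordinary and exceptional blocks. We have

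$$\mathbb E'M_0=y-\mathcal E/b,\qquad\mathbb E'M_1=y-\mathcal E/b'.$$

Thus $A=(b'-b)bb'(M_1-M_0)$ is a function of $(W,\widetilde Z)$ with $\mathbb E'A=\mathcal E$. By Lemma 10(i) and $r\le m-r$,

$${\rm Var}'A\le2(bb')^2\Big(\frac1{4rb'}+\frac1{4(m-r)b}\Big)\lesssim\frac{k^3}r.$$

Given $(W,S)$, the variable $G=G_{[m]}$ equals a constant plus $\frac1m\big(\frac1{k'}-\frac1k\big)\sum_{i>m-r}Y_i$. Hence ${\rm Var}'G\lesssim r/(m^2k^3)$, and so $|{\rm Cov}'(A,G)|\lesssim1/m$. Lemma 11 now gives

$$g\le\mathbb E[AG]+\frac Cm\le\sqrt{2\iota\,(g+Ck^3/r)}+\frac Cm.$$

Using $\sqrt{2\iota g}\le g/2+\iota$, we obtain

$$g\lesssim\frac1m+\iota+\sqrt{\frac{k^3\iota}r}.\tag{7}$$

**Step 2: the term $\sqrt{k\iota}$, for $r=0$ and $k\ge2$.** Put $V_i=X_i+Y_i-bq$ and $A_i=V_i-(1-2q)$. Then $\mathbb E'V_i=0$ and $\mathbb E'A_i^2\le b/4+1$. By Lemma 10(ii),

$$\mathbb E'[V_iD_i]=\frac{{\rm Var}'Y_i}k-{\rm Var}'X_i=y(1-y)\frac{u-k}{u-1}-x(1-x).$$

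By (1), $y(1-y)-x(1-x)=(1-2q)\mathcal E+\frac{k-1}{k+1}\mathcal E^2$. Therefore

$$\mathbb E'[A_iD_i]=\frac{k-1}{k+1}\mathcal E^2-\frac{k-1}{u-1}\,y(1-y)\ge\frac{\mathcal E^2}3-\frac1{4m}.\tag{8}$$

Applying Lemma 11 and averaging over $i$ gives

$$g\lesssim\frac1m+\sqrt{k\iota}.\tag{9}$$

**Step 3: the term $(k^3\iota/m)^{1/4}$, for $r=0$ and $k\ge2$.** We may assume $m\ge4$. Put $\kappa=km^{-1/3}$. Split $[m]$ into fixed sets $J_1,J_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$.

Let $\mathcal F$ be generated by $W$, $S$ and the union of the blocks in $J_1$. Given $\mathcal F$, the two halves are dealt independently. For $h\in\{1,2\}$, the gap of half $h$ is $\mathcal E_h=G_{J_h}$, which is $\mathcal F$-measurable. Let $T_h$ be the statistic of Lemma 13 computed within that half, using that half's own total error in place of $q$. Then $T_1$ and $T_2$ are functions of $(W,\widetilde Z)$ and are independent given $\mathcal F$. Moreover,

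$$\big|\mathbb E[T_h\mid\mathcal F]-\mathcal E_h^3\big|\lesssim k/m,\qquad{\rm Var}(T_h\mid\mathcal F)\lesssim\kappa^3.\tag{10}$$

Lemma 10(i) gives $\mathbb E(\mathcal E_h-\mathcal E)^2\lesssim1/m$. Since $|\mathcal E_h^3-\mathcal E^3|\le3|\mathcal E_h-\mathcal E|$, it follows that

$$\mathbb E(T_h-\mathcal E^3)^2\lesssim\kappa^3.\tag{11}$$

We use the second half to normalize the first. Define

$$\omega=(\kappa^{3/2}+|T_2|)^{-2/3}\le1/\kappa,\qquad A=\omega T_1.$$

By subadditivity of $z\mapsto z^{2/3}$ and (11),

$$\mathbb E[1/\omega]\le\kappa+g+\mathbb E|T_2-\mathcal E^3|^{2/3}\lesssim g+\kappa.$$

Since $\omega^2T_2^2\le1/\omega$, we also have $A^2\le2/\omega+2(T_1-T_2)^2/\kappa^2$. Hence $\mathbb EA^2\lesssim g+\kappa$.

Conditional independence, (10) and Lemma 11 now yield

$$\mathbb E[\omega\mathcal E_1^4]\le\mathbb E[A\mathcal E_1]+\frac{Ck}{m\kappa}\lesssim\sqrt{\iota(g+\kappa)}+\frac k{m\kappa}.$$

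Jensen's inequality gives $g\le\mathbb E\mathcal E_1^2$. By the Cauchy–Schwarz inequality,

$$g^2\le\mathbb E[1/\omega]\;\mathbb E[\omega\mathcal E_1^4]\lesssim(g+\kappa)\Big(\sqrt{\iota(g+\kappa)}+\frac k{m\kappa}\Big).$$

If $g\ge\kappa$, this implies $g\lesssim\iota+m^{-2/3}$. If $g<\kappa$, it implies $g^2\lesssim\sqrt{\iota\kappa^3}+k/m$. In both cases,

$$g\lesssim\iota+(k^3\iota/m)^{1/4}+\sqrt{k/m}.$$

When $\iota\ge k/m$, the last term is at most the middle one. When $\iota<k/m$, we have $\sqrt{k\iota}\le(k^3\iota/m)^{1/4}$ and can use (9) instead. Thus

$$g\lesssim\frac1m+\iota+\Big(\frac{k^3\iota}m\Big)^{1/4}.\tag{12}$$

**Step 4: the case $r\ge1$ and $k\ge2$.** Apply Lemma 12 to the set $J$ of all ordinary indices. The smaller instance has at least $m/2$ training points, and its samplewise CMI has expectation at most $2\iota$. Also $g\le\mathbb EG_J^2$. The right sides of (9) and (12) are concave in $\iota$, so both inequalities remain valid with larger universal constants. Together with (7), they prove the theorem. ∎

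## Appendix D. Proof of Corollary 6

The first bound follows from Theorem 5, because $(k^3\iota/m)^{1/4}=\iota^{1/4}\kappa^{3/4}\le\iota+\kappa$.

For the second, assume $m\ge2$, since the case $m=1$ is trivial. Round the losses as in Appendix C, and compute $T$ from the rounded losses. By Hoeffding's inequality, rounding changes the gap by $O(\sqrt{p/m})$ in $L^p$. Lemma 13 therefore gives $\|T-\mathcal E^3\|_p\lesssim k^3\sqrt{p/m}$ for the original gap $\mathcal E$.

Let $M=\mathbb E[\mathcal E\mid W,\eta,\widetilde Z]$. Lemma 11, with hypothesis $(W,\eta)$ and $A=M$, gives $\mathbb EM^2\le2\iota$. Thus $|M|\le2\sqrt{\iota/\delta}$ with probability at least $1-\delta/2$.

The real cube root $T^{1/3}$ is a function of $(W,\eta,\widetilde Z)$. Conditional expectation contracts $L^{3p}$, and $|v-v'|^3\le4|v^3-v'^3|$ for all real $v,v'$. Hence

$$\|\mathcal E-M\|_{3p}\le2\|\mathcal E-T^{1/3}\|_{3p}\le4\|T-\mathcal E^3\|_p^{1/3}\lesssim k(p/m)^{1/6}.$$

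Markov's inequality with $p=\log(4/\delta)$ and a union bound give the single-draw bound.

For optimality, fix $\epsilon\in(0,1)$ and apply Theorem 4 with $t=\epsilon m^{-1/3}$. For large $m$, we have $\gamma_{m,u}(t)\ge\epsilon^{1/4}m^{-1/3}$. So $\mathcal E\ge c\epsilon^{1/8}m^{-1/6}$ with probability at least $c$, while $\sqrt\iota\le\epsilon^{1/2}m^{-1/6}$. Fixing $\delta<c$ and then taking $\epsilon$ small proves both claims. ∎

## Appendix E. Proof of Theorem 7

All $I_i$ are equal by symmetry. By Lemma 12, it suffices to prove the inequality in (ii) when $m=j$. In Steps 1–3 we therefore take $m=j$ and $n=bj$.

**Step 1: a quadratic form.** For a real function $f$ on the $j$-subsets of $[n]$, define

$$F=\mathbb E[f(S)\mid\widetilde Z,U_1],\qquad\bar F=\mathbb E[f(S)\mid\widetilde Z],\qquad Q(f)=\mathbb E(F-\bar F)^2.$$

The form $Q$ is invariant under permutations of $[n]$.

We use the following classical decomposition (see Diaconis, 1988; Filmus, 2016). For $j\le n/2$, the functions on $j$-subsets form an orthogonal sum $\mathcal V_0\oplus\dots\oplus\mathcal V_j$ of pairwise non-isomorphic irreducible representations of the symmetric group. The space $\mathcal V_0$ consists of the constants. For $d\ge1$, the space $\mathcal V_d$ is spanned by the functions

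$$\chi(S)=\prod_{h=1}^d\big(\mathbf 1\{\alpha_h\in S\}-\mathbf 1\{\beta_h\in S\}\big),$$

where the $2d$ points $\alpha_h,\beta_h$ are distinct.

By Schur's lemma, $Q(f)=\sum_{d\ge1}\lambda_d\|f_d\|_2^2$, where $f_d$ is the component of $f$ in $\mathcal V_d$ and $\lambda_d=Q(\chi)/\|\chi\|_2^2\ge0$.

**Step 2: the eigenvalues.** We claim that, unless $b=2$ and $d$ is even,

$$\lambda_d\ge\frac b{2j^2(4e^2b)^j}.\tag{13}$$

Put $\beta_0=\beta_d$. Consider the event that the $d$ sets $\{\beta_{h-1},\alpha_h\}$ lie in $d$ distinct blocks, with $\{\beta_d,\alpha_1\}$ in block 1.

On this event, suppose $\chi(S)\ne0$. If $\beta_{h-1}\in S$, then $\alpha_h\notin S$, and so $\beta_h\in S$. Thus $S$ contains either all the $\alpha_h$ or all the $\beta_h$. For $f=\chi$, it follows that

- $F=b^{1-d}$ if block 1 selects $\alpha_1$;
- $F=(-1)^db^{1-d}$ if it selects $\beta_d$;
- $F=0$ if it selects one of its other $b-2$ points.

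If $b\ge3$ or $d$ is odd, two of these values differ by at least $b^{1-d}$. The variance of $F$ over $U_1$ is then at least $b^{1-2d}/2$.

There are $(j-1)!/(j-d)!\ge(d-1)!$ choices for the other $d-1$ blocks. Each has probability at least

$$\frac{(b(b-1))^d}{n^{2d}}\ge(2j^2)^{-d}.$$

Reordering the pairs $(\alpha_h,\beta_h)$ with $h\ge2$ leaves $\chi$ unchanged and produces $(d-1)!$ disjoint events of the same kind. Since $j^d/d!\le e^j$, their total probability is at least

$$((d-1)!)^2(2j^2)^{-d}\ge2^{-d}d^{-2}e^{-2j}.$$

Finally, $\chi(S)\ne0$ requires $S$ to contain one of $2^d$ specified $d$-sets, so $\|\chi\|_2^2\le(2/b)^d$. Combining these estimates gives $\lambda_d\ge b/\big(2d^2(4b)^de^{2j}\big)$, which implies (13).

**Step 3: parts (i) and (ii).** Let $f=f_w$ be the density of $P_{S|W=w}$ with respect to the uniform law. Then

$$I(W;S)=\int\mathbb E[f\log f]\,dP_W(w),\qquad\iota=\int\mathbb E\big[F\log(F/\bar F)\big]\,dP_W(w).$$

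The values of $f$ are nonnegative and sum to $\binom nj\le(eb)^j$. Each value of $F$ averages $f$ over $b^{j-1}$ distinct sets, so $F\le be^j$. Strong convexity of $z\log z$ on $[0,be^j]$ gives

$$Q(f)\le2be^j\,\mathbb E\big[F\log(F/\bar F)\big].\tag{14}$$

If $b\ge3$, then (13) and (14) yield

$$\mathbb E[f\log f]\le{\rm Var}f\le4j^2(4e^3b)^j\,\mathbb E\big[F\log(F/\bar F)\big].$$

Since $4j^2\le4^j$ and $16e^3<322$, integration gives

$$I(W;U\mid\widetilde Z)\le I(W;S)\le(322b)^j\iota.$$

Together with $\iota\le I(W;S)$, this proves both claims in (ii).

If $b=2$ and $\iota=0$, then (13) and (14) show that, for almost every $w$, the function $f_w$ has no component of odd degree. Complementing $S$ multiplies $\mathcal V_d$ by $(-1)^d$. Hence $f_w(A)=f_w([n]\setminus A)$. Since $dP_{W|S=A}=f_w(A)\,dP_W$, the condition in (i) follows.

Conversely, that condition makes the law of $U$ given $(W,\widetilde Z)$ invariant under flipping all selectors. Each $U_i$ is then conditionally uniform, so $\iota=0$.

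**Step 4: part (iii).** Let $m\ge j$ be arbitrary. For a function $h$ from $m$-sets to $\{\pm1\}$, let $W\in\{\pm1\}$ have conditional mean $\epsilon h(S)$. Expanding the binary entropy as $\epsilon\to0$ gives

$$I(W;U_1,\dots,U_j\mid\widetilde Z)=\frac{\epsilon^2}2Q_j(h)+O(\epsilon^4),$$

where

$$Q_j(h)=\big\|\mathbb E[h(S)\mid\widetilde Z,U_1,\dots,U_j]\big\|_2^2-\big\|\mathbb E[h(S)\mid\widetilde Z]\big\|_2^2.$$

If the values of $h$ are independent uniform signs, then $Q_j(h)$ has mean $(b^j-1)b^{-m}$. So $Q_j(h)-b^{j-1}Q_1(h)$ has mean $(b^{j-1}-1)b^{-m}>0$. Choose $h$ for which this difference is positive, and take $\epsilon$ small. ∎

## Appendix F. Proof of Propositions 8 and 9

**Proposition 8.** Given $\mathbf s$, the problem is a random splitting problem. Apply Theorem 5 and average, using concavity of $\gamma_{m,u}$.

For the lower bound, take features uniform on $[0,1]$ and labels equal to zero. Run the algorithm of Appendix B, and predict zero outside the observed features. The features are almost surely distinct, so all calculations of Appendix B hold given $\mathbf s$. ∎

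**Proposition 9.** For (i), take distinct features and labels equal to zero. Predict one common fair bit on all training points, and independent fair bits on the test points. Each block contains exactly one training point, so $F_i$ is uniform on $\{0,1\}^{b_i}$ given $(\widetilde Z,U)$. Given the common bit, $\mathcal E$ has mean $\pm1/2$. Hence $\mathbb E\mathcal E^2\ge1/4$.

For (ii), the multiplier $A_i$ in (8) is a function of $O=(L_i,R(W),\widetilde Z)$, and $\mathbb EA_i^2\le(k+5)/4$. Since $U_i$ is independent of $\widetilde Z$, we have $I(O;U_i)=I(L_i,R(W);U_i\mid\widetilde Z)$. Apply Lemma 11 to (8) and average over $i$. ∎
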